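\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}

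\title{The $P$-split hierarchy: A short proof without variable elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Kronqvist, Misener, and Tsay that the $P$-split relaxations of a disjunctive constraint form a hierarchy from big-M to the convex hull. The main idea is to attach one polytope to each disjunct. A point lies in the relaxation exactly when its matrix of partial sums is a convex combination of points of these polytopes. The theorem then reduces to three observations: for one group of variables each polytope has a greatest element, merging two groups adds two columns, and for a fully split linear disjunction over a box each polytope is the image of its disjunct. The proof covers any number of disjuncts and constraints, treats individual and shared auxiliary variables together, and needs neither Fourier--Motzkin elimination nor Balas' convex hull theorem. We also obtain, in a few lines, a non-extended realization for any number of disjuncts.
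\end{abstract}

\section{Introduction}

A disjunctive constraint requires a point to belong to one of several convex sets. Its two standard mixed-integer encodings have opposite merits. The \textit{big-M} formulation is small but often weak, while the \textit{convex hull} formulation \cite{balas,jeroslow} is as strong as possible but copies every variable for every disjunct. Kronqvist, Misener, and Tsay \cite{psplit} connect the two through \textit{$P$-split formulations}, which divide the variables into $P$ groups and copy only the partial sums of the constraints over these groups. Their main theorem \cite[Theorems 4 and 5, Corollary 3]{psplit} has three parts: the 1-split relaxation is the big-M relaxation, splitting a group cannot weaken the relaxation if the bounds are additive, and the full split of a linear disjunction over a box gives the convex hull.

The proof in \cite{psplit} works on the lifted constraint system. It reaches big-M by Fourier--Motzkin elimination and removal of redundant inequalities, and it compares consecutive splits by aggregating three families of constraints. Both arguments are given for one constraint per disjunct and then extended. The last part invokes the convex hull theorem of Balas \cite{balas} and transports the hull through an invertible change of variables. The earlier proofs, for two-term disjunctions \cite{between} and for ReLU nodes \cite{tsay}, compare consecutive splits through a projection with exponentially many inequalities, again found by elimination. We are not aware of other proofs.

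This paper derives all three parts from one elementary description of the relaxation, Lemma~\ref{lem:main}. Each part then becomes a statement about one polytope per disjunct that can be checked by inspection. No outside result is used, and the comparisons hold jointly in the original and indicator variables. The proof also links two versions of the formulation. In \cite{psplit}, the first two parts are argued with individual auxiliary variables for each constraint, whereas the third uses auxiliary variables that are shared between constraints and defined by equations. Lemma~\ref{lem:main} covers both versions and shows that the equations make no difference.

Several ingredients come from related work. Reading a disaggregated variable as a scaled point of a polytope is classical \cite{balas,jeroslow}, and it underlies formulations based on the Cayley embedding \cite{anderson,vielma}. The ideas of adding the auxiliary variables of two groups, and of viewing a full linear split as a rescaling of the variables, are taken from \cite[Theorems 2 and 5]{psplit}. For ReLU nodes, Tsay et al.\ \cite{tsay} interpret big-M as a convex hull over one aggregated variable. Our contribution is the equality form of Lemma~\ref{lem:main} in the presence of sharing, the replacement of elimination by the choice of an extreme feasible value, and the resulting unified proof.

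Section~\ref{sec:2} defines the formulations. Section~\ref{sec:3} proves the hierarchy. Section~\ref{sec:4}, which is not needed for that proof, gives the non-extended realization and an illustrative example.

\section{Background}\label{sec:2}

We study the disjunction
\begin{equation}\label{eq:disj}
\underset{l\in\cD}{\lor}
\begin{bmatrix} g_k(\bx)\le b_k \quad \forall k\in\cC_l\\ \bx\in\cX \end{bmatrix},
\end{equation}
over a compact convex set $\cX\subset\mathbb{R}^n$. All index sets are finite. The constraints are numbered so that the sets $\cC_l$ are disjoint, and $\cC$ is their union. We write $\cF_l$ for the feasible set of disjunct $l$.

\begin{assumption}\label{ass}
Every $\cF_l$ is non-empty, and $g_k(\bx)=\sum_{i=1}^n h_{i,k}(x_i)$ with convex $h_{i,k}:\mathbb{R}\to\mathbb{R}$.
\end{assumption}

Constant terms are moved into $b_k$, so that $h_{i,k}(0)=0$. The functions $h_{i,k}$ are continuous, so all minima and maxima below exist. Let $\Delta=\{\bl\in\mathbb{R}_+^{\cD}:\sum_l\lambda_l=1\}$ and, as in \cite{psplit}, let $M_k=\max_{\cX}g_k-b_k$. The big-M and convex hull relaxations are
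\begin{align*}
\cB&=\big\{(\bx,\bl)\in\cX\times\Delta:\ g_k(\bx)\le b_k+M_k(1-\lambda_l)\quad\forall l\in\cD,\ k\in\cC_l\big\},\\
\cH&=\Big\{\Big(\sum_{l\in\cD}\lambda_l\by^l,\ \bl\Big):\ \bl\in\Delta,\ \ \by^l\in\cF_l\quad\forall l\in\cD\Big\}.
\end{align*}
As the sets $\cF_l$ are convex and non-empty, the projection of $\cH$ onto $\bx$ is the convex hull of \eqref{eq:disj}.

Let $\Pi$ be a partitioning of $\{1,\dots,n\}$ into groups $\cI_1,\dots,\cI_P$. We collect the partial sums in a matrix $G(\bx)$ with one row per constraint and one column per group,
\[
G_{k,s}(\bx)=\sum_{i\in\cI_s}h_{i,k}(x_i),\qquad
L_{k,s}=\min_{\bx\in\cX}G_{k,s}(\bx),\qquad
U_{k,s}=\max_{\bx\in\cX}G_{k,s}(\bx).
\]
Inequalities between matrices are entrywise. The formulation represents each partial sum by an auxiliary variable, and proportional partial sums may use the same variable \cite[Assumption 3, Remark 1]{psplit}. Definition~\ref{def:ties} expresses this choice as a linear subspace.

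\begin{definition}\label{def:ties}
With \textit{shared} variables, two distinct entries $(j,s)$ and $(k,s)$ are \textit{tied} with factor $c\ne0$ if $G_{j,s}=c\,G_{k,s}$ on $\mathbb{R}^n$. With \textit{individual} variables, no entries are tied. In either case, $\cV$ is the space of matrices $A\in\mathbb{R}^{\cC\times P}$ that satisfy $A_{j,s}=cA_{k,s}$ for every tie. In particular, $G(\bx)\in\cV$ for all $\bx$.
\end{definition}

In this notation, the continuous relaxation of the $P$-split formulation \cite[Section 4]{psplit} is
\begin{equation}\label{eq:split}\tag{$P$-split}
\begin{aligned}
&G(\bx)\le\alpha,\qquad \alpha=\sum_{l\in\cD}\nu^l,\qquad (\bx,\bl)\in\cX\times\Delta,\\
&\nu^l\in\cV,\qquad \lambda_lL\le\nu^l\le\lambda_lU &&\forall l\in\cD,\\
&\sum_{s=1}^P\nu^l_{k,s}\le\lambda_lb_k &&\forall l\in\cD,\ k\in\cC_l.
\end{aligned}
\end{equation}
We denote its projection onto $(\bx,\bl)$ by $\cR(\Pi)$. Different partitionings are compared under the following condition \cite[Definition 3]{psplit}, which always holds if $\cX$ is a box.

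\begin{definition}
The bounds are \textit{additive} if, for every $k$ and all disjoint $\cI,\cI'\subseteq\{1,\dots,n\}$, the minimum over $\cX$ of $\sum_{i\in\cI\cup\cI'}h_{i,k}(x_i)$ is the sum of the minima for $\cI$ and for $\cI'$, and the same holds for the maximum.
\end{definition}

\section{The hierarchy between big-M and convex hull}\label{sec:3}

This section contains the whole proof. To each disjunct $l$ we attach the polytope
\[
\cQ_l=\Big\{A\in\cV:\ L\le A\le U,\quad \sum_{s=1}^PA_{k,s}\le b_k\ \ \forall k\in\cC_l\Big\}.
\]
It contains $G(\by)$ for every $\by\in\cF_l$, so it is non-empty. Lemma~\ref{lem:main} describes the relaxation in terms of these polytopes.

\begin{lemma}\label{lem:main}
A point $(\bx,\bl)\in\cX\times\Delta$ belongs to $\cR(\Pi)$ if and only if there are matrices $A^l\in\cQ_l$ with
\begin{equation}\label{eq:key}
G(\bx)\le\sum_{l\in\cD}\lambda_lA^l.
\end{equation}
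In that case, they can be chosen so that \eqref{eq:key} holds with equality.
\end{lemma}

\begin{proof}
The last two lines of \eqref{eq:split} say that $\nu^l\in\lambda_l\cQ_l$; for $\lambda_l=0$, both conditions mean $\nu^l=0$. This is the first claim.

Suppose \eqref{eq:key} is strict at $(k,s)$. Every entry tied to $(k,s)$ has a positive factor, since a negative factor would reverse the strict inequality and violate \eqref{eq:key}. At $(k,s)$ and the entries tied to it, replace every $A^l$ by $(1-t)A^l+tL$, with a common $t\in[0,1]$. This keeps $A^l$ in $\cQ_l$, because $L$ satisfies all ties with positive factors, the bounds still hold, and no row sum increases. Since $L_{k,s}\le G_{k,s}(\bx)$, some $t$ gives equality at $(k,s)$, and hence at the entries tied to it. No other entry has changed, so we can repeat until no strict entry remains.
\end{proof}

Thus one can always take $\alpha=G(\bx)$. In particular, imposing equality for affine partial sums, as permitted in \cite{psplit}, leaves $\cR(\Pi)$ unchanged. Theorem~\ref{thm:main} now recovers Theorems 1, 2, 4, and 5 of \cite{psplit}.

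\begin{theorem}[Kronqvist, Misener, and Tsay]\label{thm:main}
Under Assumption~\ref{ass}, the following statements hold.
\begin{enumerate}
\item[(i)] If $P=1$, then $\cR(\Pi)\subseteq\cB$. Equality holds if there are no ties, in particular with individual variables.
\item[(ii)] If the bounds are additive and $\Pi'$ arises from $\Pi$ by splitting one group in two, then $\cR(\Pi')\subseteq\cR(\Pi)$. This holds with individual variables and with shared variables.
\item[(iii)] We always have $\cH\subseteq\cR(\Pi)$. Equality holds for the $n$-split with shared variables if all $h_{i,k}$ are affine and $\cX$ is a box.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We drop the column index. Without ties, $\cQ_l$ is a box. Its greatest element has entries $\min\{b_k,U_k\}$ for $k\in\cC_l$ and $U_k$ for $k\notin\cC_l$. This is the best choice of $A^l$ in \eqref{eq:key}, which becomes
\[
g_k(\bx)\le\lambda_l\min\{b_k,U_k\}+(1-\lambda_l)U_k\qquad\forall l\in\cD,\ k\in\cC_l.
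\]
If $b_k\le U_k$, this is the big-M constraint, as $M_k=U_k-b_k$. Otherwise, both constraints hold throughout $\cX\times\Delta$. Ties can only shrink the polytopes $\cQ_l$, and hence $\cR(\Pi)$.

(ii) Primes mark the objects belonging to $\Pi'$. Let $T$ be the linear map that replaces the columns of the two new groups by their sum, so that $TG'(\bx)=G(\bx)$. It preserves row sums and inequalities, and additivity gives $TL'=L$ and $TU'=U$. A tie on the unsplit group is a tie with the same factor on each of its two parts, as we see by setting the variables of the other part to zero. Hence $T\cV'\subseteq\cV$, and so $T\cQ'_l\subseteq\cQ_l$. Applying $T$ to \eqref{eq:key} for $\Pi'$ gives \eqref{eq:key} for $\Pi$.

(iii) If $\bx=\sum_l\lambda_l\by^l$ with $\by^l\in\cF_l$, then convexity gives $\bx\in\cX$ and \eqref{eq:key} with $A^l=G(\by^l)$. For the converse, we have $G_{k,i}(\bx)=a_{k,i}x_i$. Take $(\bx,\bl)\in\cR(\Pi)$ and matrices $A^l\in\cQ_l$ with equality in \eqref{eq:key}. In column $i$, the entries with $a_{k,i}\ne0$ are all tied, and the others vanish by their bounds. Hence $A^l=G(\by^l)$ for some $\by^l$, where we set $y^l_i=x_i$ if $a_{k,i}=0$ for all $k$. As $\cX$ is a box, the bounds on $A^l$ give $\by^l\in\cX$, and the row sums then give $\by^l\in\cF_l$. Finally, equality in \eqref{eq:key} gives $\bx=\sum_l\lambda_l\by^l$.
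\end{proof}

Corollary~\ref{cor:chain} assembles the three parts into the hierarchy of \cite[Corollary 3]{psplit}. Superscripts indicate individual or shared variables.

\begin{corollary}\label{cor:chain}
Let $\cX$ be a box, and let $\Pi_1,\dots,\Pi_n$ be partitionings, each obtained from the previous one by splitting one group in two. Then
\[
\cB=\cR^{\mathrm{ind}}(\Pi_1)\supseteq\cR^{\mathrm{sh}}(\Pi_1)\supseteq\cR^{\mathrm{sh}}(\Pi_2)\supseteq\dots\supseteq\cR^{\mathrm{sh}}(\Pi_n)\supseteq\cH.
\]
The first inclusion is an equality if no two functions $g_k$ are proportional, and the last is an equality if all constraints are linear.
\end{corollary}

\begin{proof}
Bounds over a box are additive, so Theorem~\ref{thm:main} applies at every step.
\end{proof}

\begin{remark}
The conditions on ties in (i) and (iii) are those under which the corresponding proofs in \cite{psplit} are carried out, and neither can be dropped. Consider $[x\le1]\lor[x\le2]$ over $\cX=[0,3]$, where the 1-split is also the $n$-split. Individual variables give $\cB$, which contains $x=7/3$ with $\lambda_1=1/3$. Shared variables give $\cH$, which projects onto $[0,2]$.
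\end{remark}

\begin{remark}
Lemma~\ref{lem:main} and parts (i) and (ii) do not use convexity, so they hold for any continuous $h_{i,k}$. They also hold with weaker bounds $L,U$ valid on $\cX$, such as those from interval arithmetic, provided that tied entries have correspondingly scaled intervals. Then $M_k=U_k-b_k$, and additivity means $TL'=L$ and $TU'=U$.
\end{remark}

\section{Special case: Individual auxiliary variables}\label{sec:4}

Fourier--Motzkin elimination is used once more in \cite[Theorem 3]{psplit}, to remove the auxiliary variables for a two-term disjunction with one constraint per disjunct. Proposition~\ref{prop:proj} does this for all disjunctions by choosing extreme feasible values, as in Theorem~\ref{thm:main}(i).

\begin{proposition}\label{prop:proj}
With individual variables, $\cR(\Pi)$ consists of the points $(\bx,\bl)\in\cX\times\Delta$ that satisfy
\begin{equation}\label{eq:proj}
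\sum_{s=1}^P\max\big\{\lambda_lL_{k,s},\ G_{k,s}(\bx)-(1-\lambda_l)U_{k,s}\big\}\le\lambda_lb_k\qquad\forall l\in\cD,\ k\in\cC_l.
\end{equation}
\end{proposition}

\begin{proof}
For fixed $(\bx,\bl)$, the matrix rows in \eqref{eq:split} are independent. Consider a row $k\in\cC_l$. For $d\ne l$, raising $\nu^d_{k,s}$ to $\lambda_dU_{k,s}$, and $\alpha_{k,s}$ with it, preserves feasibility. The lower bounds on $\nu^l_{k,s}$ are then the two terms in the maximum, and neither exceeds the upper bound $\lambda_lU_{k,s}$. The row is therefore feasible exactly when the smallest admissible values of $\nu^l_{k,s}$ sum to at most $\lambda_lb_k$.
\end{proof}

Selecting the second term of the maximum for $s\in\cS$ and the first term otherwise shows that \eqref{eq:proj} is equivalent to
\[
\sum_{s\in\cS}G_{k,s}(\bx)\le\lambda_l\Big(b_k-\sum_{s\notin\cS}L_{k,s}\Big)+(1-\lambda_l)\sum_{s\in\cS}U_{k,s}\qquad\forall\cS\subseteq\{1,\dots,P\},\ l\in\cD,\ k\in\cC_l.
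\]
For two disjuncts with one constraint each, these are the inequalities of \cite[Theorem 3]{psplit}. Related families of inequalities are known for on/off constraints \cite{bonami,hijazi,vielma} and for ReLU nodes \cite{anderson,tsay}.

\subsection*{Illustrative example}

To see the separate effects of splitting and sharing, consider
\begin{equation}\tag{ex-1}
\begin{bmatrix}x_1+2x_2\le2\\ \bx\in[0,4]^2\end{bmatrix}
\ \lor\
\begin{bmatrix}2x_1+x_2\le2\\ \bx\in[0,4]^2\end{bmatrix},
\end{equation}
and maximize $x_1$ over each relaxation. The 1-split has no ties, so it equals big-M with $M_1=M_2=10$. It admits $\bx=(4,0)$ with $\lambda_1=3/5$, and the maximum is $4$. For the 2-split with individual variables, it is optimal to take $x_2=0$. Then \eqref{eq:proj} reduces to $x_1\le\min\{4-2\lambda_1,\ 1+3\lambda_1\}$, and the maximum is $14/5$. The 2-split with shared variables gives the convex hull, where the maximum is $2$. Hence the inclusion in Theorem~\ref{thm:main}(ii) can be strict for either type of variables, even after projection onto $\bx$.

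\section{Conclusions}

We described the $P$-split relaxation through one polytope per disjunct and deduced the full hierarchy theorem of \cite{psplit} from this description. Big-M comes from the greatest elements of the polytopes, monotonicity from adding two columns, and the convex hull from identifying the polytopes with the disjuncts. The proof also shows which modeling choices affect relaxation strength. Defining the auxiliary variables by equations has no effect, whereas sharing them is in general necessary to reach the convex hull.

\end{document}
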